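# Fixed-domain likelihood theory for Gaussian location-scale mixture copulas with known or parametric margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian location-scale mixture $X(\mathbf s)=S+R\,W(\mathbf s)$, the law of $(S,R)$ governs the joint tails. Each of $n$ replicates contains a single draw of $(S,R)$, which suggests that its parameter can be estimated at rate $\sqrt n$ at best. We show that the rate is much faster when the mixture serves as a copula, the margins are known or parametric, and the number $m$ of sites in a bounded domain grows. All results require regularity and identification conditions on the marginal transformations, which we check for six standard models.

First, under a mild bound on the conditioning of the correlation matrix, maximum likelihood over a fine parameter grid attains the rate $\sqrt{nm}$ up to a logarithmic factor. The covariance parameters may be unknown, and the relative size of $n$ and $m$ is unrestricted. Second, for fixed $n$ and a Matérn field of known smoothness in dimension at most three, we derive the limit law of a restricted likelihood estimator that involves no integration over $(S,R)$. No spacing condition is placed on the sites. If $R$ is independent of $S$ and has a positive, bounded, continuous density, this estimator is asymptotically equivalent to exact maximum likelihood. The proof rests on a chain rule for Mahalanobis norms, which also yields fixed-domain asymptotics for transformation parameters in trans-Gaussian kriging.

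## 1. Introduction

Shifting and rescaling a Gaussian process by random variables is one of the simplest ways to obtain a spatial model with flexible joint tails. Scale mixtures were developed for this purpose by Huser, Opitz and Thibaud (2017), and location mixtures by Krupskii, Huser and Genton (2018). In applications they supply the copula, while the margins are described separately. The parameter $\theta$ of the mixing law determines the strength of extremal dependence, and often its class.

Dell'Oro, Gaetan and Opitz (2026) unify these models and estimate them in two steps. Differences and ratios of the observations remove $(S,R)$ and give a restricted likelihood for the correlation parameters. Then $\theta$ is fitted to the $n$ spatial averages by a minimum distance method. This avoids the numerical integration in the full likelihood, but their simulations show a clear loss of precision for $\theta$. Two questions remain. How much information about $\theta$ do the data contain? Can it all be extracted without integration?

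It is usually understood that $\theta$ must be learned from replicates (Genton and Zhang, 2012; Krupskii et al., 2018; see Bücher and Klein, 2026, for a review of spatial copula inference). This is correct when $X$ itself is observed. In a copula model, however, $\theta$ also enters through the latent marginal distribution $F_\theta$, with density $f_\theta$. For nearby sites, the uniform field $U=F_\theta(X)$ satisfies

$$U(\mathbf s')-U(\mathbf s)\approx R\,f_\theta\{F_\theta^{-1}(U(\mathbf s))\}\,\{W(\mathbf s')-W(\mathbf s)\}.$$

Thus $\theta$ dictates how the local variability of $U$ changes with its level, and every site is informative about this.

The closest earlier theory is that of volatility estimation for diffusions (Dohnal, 1987; Genon-Catalot and Jacod, 1993). It uses the Markov property, and in our setting corresponds to an exponential correlation on the line. In higher dimensions, fixed-domain likelihood theory is well developed for Gaussian fields (Stein, 1999; Zhang, 2004; Wang and Loh, 2011; Kaufman and Shaby, 2013; Simas and Wallin, 2026). Transformed Gaussian fields are widely used (De Oliveira, Kedem and Short, 1997; Xu and Genton, 2017). For these, Bachoc et al. (2020) study covariance estimation on increasing domains, and Bevilacqua and Araya (2026) study prediction on a fixed domain. We know of no published fixed-domain limit theory for the likelihood estimator of the transformation of a spatial Matérn field.

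We first determine the order of the information. Theorem 1 shows that an error $\epsilon$ in $\theta$ costs at least a constant times $\min(1,m\epsilon^2)$ in squared Hellinger distance per replicate, under the conditions of Section 4.1. No choice of covariance matrix or mixing law can compensate for it. This gives the rate $\sqrt{nm}$ up to a logarithm. The true correlation function need not be stationary.

We then show that the integration can be dispensed with. For Matérn fields of known smoothness, $d\le3$ and fixed $n$, Theorem 2 gives the limit law of the estimator obtained by adding a Jacobian to the restricted likelihood. When $R$ is independent of $S$ and has a regular density, it loses nothing against the full likelihood.

Sections 2 and 3 introduce the setting and the examples, and Section 4 contains the main results. Section 5 explains what they imply about the extremal dependence class. Proofs are in the appendices.

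## 2. Notation and definitions

The domain $\mathcal S\subset\mathbb R^d$ is the closure of a bounded connected open set. The sites $\mathbf s_1,\dots,\mathbf s_m\in\mathcal S$ are distinct and may depend on $m$. Their empirical distribution converges weakly to a probability measure $\mu$. All limits are taken as $m\to\infty$.

Marginal transformations act on vectors component-wise. A prime on a function of $(\mathbf s,x)$ denotes the derivative in $x$, and a bar denotes an average over the sites. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the positive semidefinite order, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Positive constants $c,C$ may change from line to line and never depend on $m$ or $n$.

The exponential law with rate $\lambda$ is $\mathrm E(\lambda)$. The law of the difference of independent $\mathrm E(\lambda_1)$ and $\mathrm E(\lambda_2)$ variables is $\mathrm{AL}(\lambda_1,\lambda_2)$. A pair of uniform variables is *asymptotically dependent* (AD) if $\lim_{p\to1}\mathbb P(U_2>p\mid U_1>p)>0$, and *asymptotically independent* (AI) if this limit is zero.

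## 3. Gaussian location-scale mixtures as copula models

### 3.1 Model definition

Let $W$ be a Gaussian process on $\mathcal S$ with continuous paths, mean zero, unit variance and correlation function $\rho$. Its correlation matrix $\Sigma$ at the sites is assumed nonsingular. Let $(S,R)$ be independent of $W$, with law $G$ on $\mathbb R\times(0,\infty)$. The variables $S$ and $R$ may be dependent. We denote the law of $S\mathbf 1+R\mathbf W$ by $\mathrm{GM}(\Sigma,G)$.

At the sites we observe independent replicates $Y_1,\dots,Y_n$ satisfying

$$T_{\vartheta_0}(\mathbf s,Y_i(\mathbf s))=X_i(\mathbf s)=S_i+R_iW_i(\mathbf s).\tag{1}$$

Each $T_\vartheta(\mathbf s,\cdot)$ is an increasing $C^1$ diffeomorphism onto $\mathbb R$, defined on an interval that does not depend on $\vartheta$. The parameter set $\Theta\subset\mathbb R^p$ is compact, and $\vartheta_0$ is an interior point.

In the copula model, $\vartheta=(\theta,\beta)$ and $T_\vartheta=F_\theta^{-1}\circ F^{\mathbf s}_{Y,\beta}$. Here $F_\theta$ is the latent margin under the mixing law $G_\theta$, and $\beta$ is absent if the margins are known. Unless stated otherwise, we do not assume that $G=G_{\theta_0}$.

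A wrong parameter value distorts the latent scale by

$$h_\vartheta(\mathbf s,\cdot)=T_\vartheta(\mathbf s,\cdot)\circ T_{\vartheta_0}(\mathbf s,\cdot)^{-1},\qquad g_\vartheta=\log h_\vartheta'.$$

**(A1)** The function $g_\vartheta(\mathbf s,x)$ is jointly continuous, and $g_\vartheta=(\vartheta-\vartheta_0)^\top\dot g+o(|\vartheta-\vartheta_0|)$ uniformly on compact subsets of $\mathcal S\times\mathbb R$.

Under (A1), the set of normalised distortions

$$\mathcal U=\{g_\vartheta/|\vartheta-\vartheta_0|:\vartheta\ne\vartheta_0\}\cup\{v^\top\dot g:|v|=1\}$$

is compact for locally uniform convergence. Theorem 1 uses the growth condition (A2). Theorem 2 instead uses the smoothness condition (A3), for an integer $r\ge2$.

**(A2)** For some $\alpha>0$, we have $|u(\mathbf s,x)|\le C(1+|x|)^\alpha$ for all $u\in\mathcal U$, and $\mathbb E(|S|+R)^{4\alpha}<\infty$.

**(A3)** The functions $h_\vartheta$ are defined for $\mathbf s$ in a bounded neighbourhood $\mathcal O$ of $\mathcal S$. For every multi-index $k$, every $l\le r$ and every $L$, the map $\vartheta\mapsto\partial_{\mathbf s}^k\partial_x^lh_\vartheta\in L^2(\mathcal O\times[-L,L])$ is continuous, and is differentiable at $\vartheta_0$.

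An affine distortion can be absorbed by $(S,R)$, so the realised fields must visit levels where the distortion is not affine. We express this through two events.

- $\mathcal E_n$: for every $u\in\mathcal U$ there is an $i\le n$ such that $u(\mathbf s,X_i(\mathbf s))$ is not constant on $\operatorname{supp}\mu$.
- $\mathcal D$: for every $u\in\mathcal U$, the difference $u(\mathbf s,X_2(\mathbf s))-u(\mathbf s,X_1(\mathbf s))$ is not constant on $\operatorname{supp}\mu$.

### 3.2 Examples

We use the labels of Dell'Oro et al. (2026). In the table, $E\sim\mathrm E(1/2)$, the variable $\Gamma_a$ is gamma with shape and rate $a$, and all variables are independent. All parameters are positive.

| Model | $S$ | $R$ | (A3) holds with |
|---|---|---|---|
| LM1 | $\mathrm E(\lambda)$ | $1$ | every $r$ |
| LM2 | $\mathrm{AL}(\lambda_1,\lambda_2)$ | $1$ | every $r$ |
| SM3 (Student) | $0$ | $\Gamma_{\nu/2}^{-1/2}$ | every $r$ |
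| SM4 | $0$ | $\sqrt E/\Gamma_{1/\gamma}$ | $r=2$ |
| LSM1 | $\mathrm E(\lambda)$ | $\sqrt E$ | $r=2$ |
| LSM2 | $\mathrm{AL}(\lambda_1,\lambda_2)$ | $\sqrt E$ | $r=2$ |

The margins are taken as known, and may vary arbitrarily between sites. For SM3 we also allow a common generalised Pareto margin with unknown scale and unknown positive shape.

**Proposition 1.** *Suppose that $d\ge2$, $\operatorname{supp}\mu=\mathcal S$, $\rho(\mathbf s,\mathbf s')<1$ for $\mathbf s\ne\mathbf s'$, and $G=G_{\theta_0}$. The six models satisfy (A1), (A2) and, as indicated in the table, (A3).*

1. *For LM1, LM2, SM3 and SM4, $\mathbb P(\mathcal D)=\mathbb P(\mathcal E_1)=1$.*
2. *For LSM1, and for LSM2 with true values $\lambda_1\neq\lambda_2$, both $\mathcal D$ and $\mathcal E_1$ hold almost surely on the event that $X_1$ takes both signs. Hence $\mathbb P(\mathcal D)>0$, and $\mathbb P(\mathcal E_n)\to1$ geometrically in $n$.*

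*Statements 1 and 2 hold for every $G$.*

See Appendix C for the proof. Model SM4 is explicit:

$$g_\gamma(x)=(\gamma/\gamma_0-1)\log(1+\gamma_0|x|).\tag{2}$$

## 4. Inference

### 4.1 Rate of the full likelihood

A *candidate* is a triple $\zeta=(\vartheta,\Sigma',G')$. Here $\Sigma'$ is any positive definite $m\times m$ matrix, and $G'$ is any law on $\mathbb R\times(0,\infty)$. Let $P_\zeta$ be the law of one replicate $\mathbf Y$ for which $T_\vartheta(\mathbf Y)\sim\mathrm{GM}(\Sigma',G')$, and let $P_0$ be the true law. The corresponding likelihoods of the $n$ replicates are $\mathcal L_\zeta$ and $\mathcal L_0$.

**Theorem 1.** *Assume (A1), (A2), $\mathbb P(\mathcal D)>0$ and $\log\|\Sigma^{-1}\|=o(m)$.*

*(a) There are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and all candidates,*

$$H^2(P_0,P_\zeta)\ge c\min\{1,\,m|\vartheta-\vartheta_0|^2\}.$$

*(b) Let $n=n_m\ge2$, and suppose that either $\mathbb P(\mathcal D)=1$ or $n\to\infty$. For any nonrandom finite sets $\mathcal Z=\mathcal Z_m$ of at least two candidates,*

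$$\max_{\zeta\in\mathcal Z}\ \frac{nm\,|\vartheta-\vartheta_0|^2}{\log|\mathcal Z|+\log^+(\mathcal L_0/\mathcal L_\zeta)}=O_P(1).$$

*In particular, suppose that some candidate in $\mathcal Z$ is within total variation distance $o(1/n)$ of $P_0$. Then the maximum likelihood estimator over $\mathcal Z$ satisfies*

$$|\hat\vartheta-\vartheta_0|=O_P\Big(\sqrt{\log|\mathcal Z|/(nm)}\Big).$$

The proof is in Appendix A. The covariance parameters need not be identifiable or consistently estimable, since they enter only through $|\mathcal Z|$.

The Matérn correlation with inverse range $\kappa$ and smoothness $\eta$ has spectral density

$$f(\omega)\propto(\kappa^2+|\omega|^2)^{-\eta-d/2}.\tag{3}$$

**Corollary 1.** *Consider a model covered by statement 1 or 2 of Proposition 1, with $G=G_{\theta_0}$. Let $W$ be Matérn with unknown $(\kappa,\eta)$ in a compact rectangle, and let the sites be at least $m^{-A}$ apart for some $A$. For every sufficiently large $K$, maximum likelihood over a grid of mesh $(nm)^{-K}$ in $(\vartheta,\kappa,\eta)$ gives*

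$$|\hat\vartheta-\vartheta_0|=O_P\Big(\sqrt{\log(nm)/(nm)}\Big).$$

*This holds for every sequence $n\ge2$ under statement 1, and for every sequence $n\to\infty$ under statement 2.*

The order in Theorem 1(a) cannot be improved in general.

**Proposition 2.** *Consider SM4 with known margins, $\gamma_0<1$ and a known Matérn correlation with $\eta<2$. For $\gamma$ in a fixed neighbourhood of $\gamma_0$, the laws of one replicate satisfy $H^2(P_{\gamma_0},P_\gamma)\le Cm(\gamma-\gamma_0)^2$. Hence no estimator has a locally uniform rate faster than $\sqrt{nm}$, whatever $n$ is.*

Both results are proved in Appendix D.

### 4.2 An efficient restricted likelihood

Now let $W$ be Matérn with known smoothness $\eta$. Write $\Sigma_\kappa$ for the correlation matrix at inverse range $\kappa$, and put

$$Q_\kappa(\mathbf x)=\min_{c\in\mathbb R}(\mathbf x-c\mathbf 1)^\top\Sigma_\kappa^{-1}(\mathbf x-c\mathbf 1).$$

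The first step of Dell'Oro et al. (2026) uses the data through the factor $Q_\kappa^{-(m-1)/2}$. We include the Jacobian of $T_\vartheta$, and use the exponent $m/2$ so that the criterion is unchanged by affine maps of $T_\vartheta$:

$$\ell(\vartheta,\kappa)=\sum_{i=1}^n\Big[\sum_{j=1}^m\log T_\vartheta'(\mathbf s_j,Y_i(\mathbf s_j))-\frac m2\log Q_\kappa\{T_\vartheta(\mathbf Y_i)\}\Big].\tag{4}$$

This is the criterion of Box and Cox (1964), with a separate location and scale for each replicate. The mixing law enters only through the univariate function $F_\theta^{-1}$.

Let $\hat\kappa$ be any random variable with values in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$. It may be an estimate or simply a wrong constant. Let $\hat\vartheta$ maximise $\ell(\cdot,\hat\kappa)$ over $\Theta$. Define the random matrix

$$J=2\sum_{i=1}^n\operatorname{cov}_{\mathbf s\sim\mu}\{\dot g(\mathbf s,X_i(\mathbf s))\},$$

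which is positive definite on $\mathcal E_n$.

**Theorem 2.** *Let $d\le3$, and let $n\ge1$ be fixed with $\mathbb P(\mathcal E_n)>0$. Assume (A1), and (A3) with $r>\max(1,\eta)+1/2$.*

*(a) For every mixing law $G$, conditionally on $\mathcal E_n$,*

$$(mJ)^{1/2}(\hat\vartheta-\vartheta_0)\xrightarrow{d}\mathcal N(0,I_p),\qquad 2\{\ell(\hat\vartheta,\hat\kappa)-\ell(\vartheta_0,\hat\kappa)\}\xrightarrow{d}\chi^2_p.$$

*(b) Suppose that, under $G_\theta$, the variables $S$ and $R$ are independent, the law of $S$ is weakly continuous in $\theta$, and the density of $R$ is positive, bounded and jointly continuous in its argument and $\theta$. Let $\tilde\vartheta$ maximise the exact likelihood, computed with $G_\theta$ and the true $\Sigma$. Then $\hat\vartheta-\tilde\vartheta=o_P(m^{-1/2})$ on $\mathcal E_n$.*

*(c) If, in addition, $G=G_{\theta_0}$ and $\mathbb P(\mathcal E_n)=1$, the exact model is locally asymptotically mixed normal with rate $\sqrt m$ and information $J$. The estimator $\hat\vartheta$ attains the bound in the convolution theorem of Jeganathan (1982).*

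See Appendix B for the proof. The value $r=2$ covers all $\eta<3/2$. Part (b) applies to SM3, SM4, LSM1 and LSM2, and part (c) applies to SM3 and SM4. Part (a) gives confidence regions without a bootstrap. For SM4, equation (2) expresses the information through the uniform fields $U_i$ alone:

$$J=2\sum_{i=1}^n\operatorname{var}_{\mathbf s\sim\mu}\big[\log\min\{U_i(\mathbf s),1-U_i(\mathbf s)\}\big].$$

### 4.3 Transformed Gaussian fields

The main difficulty in Theorem 2 is that (4) applies the ill-conditioned matrix $\Sigma^{-1}$ to a non-Gaussian vector. The following chain rule resolves it. It holds in every dimension and for all distinct sites in $\mathcal S$.

**Proposition 3.** *Let $W$ be Matérn with smoothness $\eta$, and let $r>\max(1,\eta)+1/2$ be an integer. Suppose that $\partial_{\mathbf s}^k\partial_w^la(\mathbf s,w)$ is locally square integrable for all $k$ and all $l\le r$. Put $\mathbf a=(a(\mathbf s_j,W(\mathbf s_j)))_{j\le m}$. Then*

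$$\frac1m\,\mathbf a^\top\Sigma^{-1}\mathbf a-\frac1m\sum_{j=1}^ma'(\mathbf s_j,W(\mathbf s_j))^2\xrightarrow{P}0.$$

With $n=1$ and constant $(S,R)$, model (1) is a transformed Gaussian field with unknown mean and variance. Up to a term free of $\vartheta$, (4) is its profile log-likelihood. Under its stated conditions, Theorem 2(a) therefore gives the limit law of the maximum likelihood estimator of the transformation from one realisation, with the range estimated jointly in a compact interval.

## 5. Implications for the extremal dependence class

The fast rate relies on the marginal model. If the margins are unrestricted, the latent-scale model is a submodel. In it, one replicate gives a Hellinger distance of at most $H(G_\theta,G_{\theta_0})$ for every $m$, so in our examples the rate is at best $\sqrt n$.

Even with known margins, the fast information concerns $F_\theta$ up to affine maps. It bears on the joint tails only through the parametric link between $F_\theta$ and $G_\theta$. The following examples show why this matters. Recall that LSM1 is AD for $\lambda<1$ and AI for $\lambda>1$, and that the same holds for LSM2 with $\lambda_1$ in place of $\lambda$ (Dell'Oro et al., 2026).

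**Proposition 4.** *Suppose that the margins are known and that $\lambda\ne1$.*

*(a) The LSM2 copulas with parameters $(\lambda,\lambda)$ and $(1/\lambda,1/\lambda)$ and the same $\Sigma$ belong to opposite classes. Their Hellinger affinity is at least $4\lambda^{3/2}/\{(1+\lambda)(1+\lambda^2)\}$ for every $m$.*

*(b) Let $W$ and the sites be as in Corollary 1. With independent $\mathrm E(1)$ variables $E_1$ and $V$, put*

$$X^*(\mathbf s)=E_1+(1/\lambda-1)V+\sqrt{2V/\lambda}\;W(\mathbf s).$$

*This process is AI for $\lambda<1$ and AD for $\lambda>1$. Fit LSM1 to $n\to\infty$ replicates of its copula by maximum likelihood over a grid $\mathcal Z$ with $\log|\mathcal Z|=o(nm)$. If the grid contains the point formed by $\lambda$ and the true correlation, then $\hat\lambda\to\lambda$ in probability. The fitted class is therefore wrong with probability tending to one.*

See Appendix D for the proof. Part (a) shows that the restriction $\lambda_1\ne\lambda_2$ in Proposition 1 cannot simply be dropped.

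## 6. Conclusions

With known or parametric margins, and under the conditions above, the information about the mixing parameter grows with the number of sites as well as with the number of replicates. In the setting of Theorem 2(b), the restricted likelihood with its Jacobian extracts all of it. No second estimation step and no integration of the joint density are then required.

Some questions remain open. We obtain the rate for general $n$ and unknown smoothness, but the limit law only for fixed $n$ and known smoothness. We have not removed the logarithm from Corollary 1. Censoring, nugget effects and dependence between replicates are not treated.

## Appendix A. Proof of Theorem 1

We compare predictive laws of small blocks of sites. Under any candidate, such a law has a shape that does not depend on the conditioning values, once one direction is projected out. The distortion $h_\vartheta$ makes the true shape depend on those values, so no candidate can fit two replicates at once.

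Throughout, $\epsilon=|\vartheta-\vartheta_0|>0$ and $u=g_\vartheta/\epsilon\in\mathcal U$. We work on the latent scale, where $P_\zeta$ states that $h_\vartheta(\mathbf X)\sim\mathrm{GM}(\Sigma',G')$.

### A.1 Random blocks

Order the sites uniformly at random, independently of the data. Cut them into blocks $B_0,\dots,B_M$ of eight sites and a remainder, with $M=\lfloor m/8\rfloor-1$. Call an array $r_t\in[0,\infty]$ *negligible* if it does not depend on $\zeta$ and tends to zero in probability when $t$ is drawn uniformly from $\{1,\dots,M\}$.

Fix $t\ge1$, and put $A=B_0\cup\dots\cup B_{t-1}$ and $B=B_t$. Gaussian regression gives $\mathbf W_B=\Lambda\mathbf W_A+\sigma\mathbf Z$. Here $\sigma$ is the diagonal matrix of conditional standard deviations $\sigma_j$, and $\mathbf Z\sim\mathcal N(0,\Omega)$ is independent of $(S,R,\mathbf W_A)$, with $\Omega$ a correlation matrix. Define

$$\mathbf b=\sigma^{-1}(\mathbf 1-\Lambda\mathbf 1),\qquad \tau^{-2}=\mathbf 1^\top\Sigma_A^{-1}\mathbf 1,\qquad \hat S=\tau^2\mathbf 1^\top\Sigma_A^{-1}\mathbf X_A,\qquad \hat{\mathbf X}=\Lambda\mathbf X_A+\hat S\sigma\mathbf b.$$

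Then

$$\mathbf X_B=\hat{\mathbf X}+\sigma\{(S-\hat S)\mathbf b+R\mathbf Z\},\qquad N:=\frac{S-\hat S}{\tau R}\sim\mathcal N(0,1).\tag{5}$$

**Lemma A.1.** *The arrays $\|\sigma\|$, $\|\Omega-I\|$ and $\tau|\mathbf b|$ are negligible.*

*Proof.* Cover $\mathcal S$ by finitely many sets of diameter at most $\delta$. Only boundedly many blocks contain the first site of one of these sets. In every other block, each site is within $\delta$ of $A$. Uniform continuity of $\rho$ gives the first claim.

For the second, we adapt the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Let $v_k$ be the expected log conditional variance of $W$ at site $k+1$ given the first $k$ sites. By exchangeability of the ordering, $v_k$ is nonincreasing. Also $0\ge v_k\ge-\log\|\Sigma^{-1}\|$, and

$$0\le\mathbb E(-\log\det\Omega)=8v_{8t}-\sum_{l=0}^7v_{8t+l}\le8(v_{8t}-v_{8t+7}).$$

The sum over $t$ is $o(m)$. An $8\times 8$ correlation matrix whose determinant tends to one tends to $I$, which proves the second claim.

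Adding $B$ to $A$ increases $\tau^{-2}$ by $\mathbf b^\top\Omega^{-1}\mathbf b\ge|\mathbf b|^2/8$. Since $1\le\tau^{-2}\le m\|\Sigma^{-1}\|$, we get $\sum_t\log(1+\tau^2|\mathbf b|^2/8)=o(m)$. This proves the third claim. ∎

### A.2 A sign statistic

Given a law $\nu$ on $\mathbb R^B$, draw $\mathbf x$ and $\tilde{\mathbf x}$ independently from it. For nonzero $e,e'\in\mathbb R^B$, put

$$\Delta=\sigma^{-1}\{h_\vartheta(\mathbf x)-h_\vartheta(\tilde{\mathbf x})\},\qquad \mathsf p(\nu)=\mathbb P\{(e^\top\Delta)(e'^\top\Delta)>0\}.$$

Changing $\nu$ changes $\mathsf p(\nu)$ by at most twice the total variation distance. Recall Sheppard's formula: two centred jointly Gaussian variables with correlation $\varrho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\varrho$.

**Lemma A.2.** *Let $\nu$ be the true law of $\mathbf X_B$ given $\mathbf X_A$, and let $D=\operatorname{diag}\{h_\vartheta'(\mathbf s_j,\hat X_j):j\in B\}$. There is a negligible $r_t$ such that, for all $\vartheta$ and all nonzero $e,e'\perp D\mathbf b$,*

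$$\Big|\mathsf p(\nu)-\frac12-\frac1\pi\arcsin\frac{e^\top D\Omega De'}{|\Omega^{1/2}De|\,|\Omega^{1/2}De'|}\Big|\le\epsilon\,r_t.$$

*Proof.* By Lemma A.1 we may set $r_t=\infty$ unless $\|\Omega-I\|\le1/2$ and $\tau|\mathbf b|\le1$. Assume these two inequalities.

Given $\mathbf X_A$, take independent copies $(S,R,\mathbf Z)$ and $(\tilde S,\tilde R,\tilde{\mathbf Z})$, and form $\mathbf x,\tilde{\mathbf x},N,\tilde N$ by (5). The vector $(\Omega^{-1/2}\mathbf Z,\Omega^{-1/2}\tilde{\mathbf Z})$ is standard normal in $\mathbb R^{16}$. Let $\chi$ be its length. Its direction is uniform and independent of

$$\mathcal G=\sigma(\mathbf X_A,S,R,\tilde S,\tilde R,\chi).$$

Put

$$\Delta_0=(S-\tilde S)\mathbf b+R\mathbf Z-\tilde R\tilde{\mathbf Z},\qquad L=(R+\tilde R)(|N|+|\tilde N|+2\chi).$$

Then $|\Delta_0|\le L$, and both $x_j$ and $\tilde x_j$ lie within $\sigma_jL$ of $\hat X_j$. Define the $\mathcal G$-measurable variable

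$$O=\sup_{u\in\mathcal U}\ \max_{j\in B}\ \sup_{|x-\hat X_j|\le\sigma_jL}|u(\mathbf s_j,x)-u(\mathbf s_j,\hat X_j)|.$$

The mean value theorem gives $|D^{-1}\Delta-\Delta_0|\le\{\exp(\epsilon O)-1\}L$.

If $\Delta$ is replaced by $D\Delta_0$, the term in $\mathbf b$ drops out, and Sheppard's formula gives the stated value exactly. It remains to bound the probability that this replacement changes a sign.

Let $w=De/|De|$, so that $w\perp\mathbf b$. The sign of $e^\top\Delta$ can change only if $|w^\top\Delta_0|\le\{\exp(\epsilon O)-1\}L$. On the other hand,

$$|w^\top\Delta_0|=\chi\{(R^2+\tilde R^2)\,w^\top\Omega w\}^{1/2}|\omega_1|\ge\tfrac12\chi(R+\tilde R)|\omega_1|.$$

Given $\mathcal G$, the variable $\omega_1$ is distributed as one coordinate of a uniform point on the unit sphere of $\mathbb R^{16}$, so it has a bounded density. The conditional probability of a sign change is therefore at most

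$$C\epsilon\,O\,\{1+(|N|+|\tilde N|)/\chi\}.$$

This bound is trivial when $\epsilon O>1$. It is uniform in $w$ and also applies to $e'$. We may thus take

$$r_t=C\,\mathbb E\big[O\{1+(|N|+|\tilde N|)/\chi\}\mid\mathbf X_A\big].$$

The factor in braces is bounded in $L^2$. The variables $L$ and $\hat X_j$ are tight, so Lemma A.1 and local equicontinuity of $\mathcal U$ show that $O$ is negligible. By (A2), $O\le C(1+|\mathbf x|+L)^\alpha$, which is bounded in $L^3$ by Hölder's inequality. Hence $O\to0$ in $L^2$, and $r_t$ is negligible by the Cauchy–Schwarz inequality. ∎

### A.3 Comparison of two replicates

For replicate $i$, let $\nu_i$ and $\nu_i'$ be the conditional laws of $\mathbf X_B$ given $\mathbf X_A=\mathbf X_{i,A}$, under $P_0$ and $P_\zeta$ respectively. Let $d_{it}$ be their total variation distance, and let $D_i$ be the matrix in Lemma A.2.

Under $\nu_i'$, Gaussian regression for $\Sigma'$ gives

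$$\Delta=(S'-\tilde S')\mathbf b'+R'\mathbf Z'-\tilde R'\tilde{\mathbf Z}'.$$

Here $\mathbf Z'$ and $\tilde{\mathbf Z}'$ are independent centred Gaussian vectors, independent of the mixing variables. Neither their common covariance nor $\mathbf b'$ depends on $i$. By Sheppard's formula, $\mathsf p(\nu_1')=\mathsf p(\nu_2')$ whenever $e,e'\perp\mathbf b'$. For such vectors,

$$2(d_{1t}+d_{2t})\ge|\mathsf p(\nu_1)-\mathsf p(\nu_2)|.\tag{6}$$

The space $\mathcal V=\{\mathbf b',D_1\mathbf b,D_2\mathbf b\}^\perp$ has dimension at least five. Diagonalise the forms $D_1\Omega D_1$ and $D_2\Omega D_2$ simultaneously on $\mathcal V$. Let $e_+$ and $e_-$ be distinct basis vectors, of unit length for the first form, at which the ratio $|\Omega^{1/2}D_2e|/|\Omega^{1/2}D_1e|$ takes its largest and smallest values $l_+$ and $l_-$.

Let $\varsigma_1\ge\dots\ge\varsigma_8$ be the singular values of $\Omega^{1/2}D_2D_1^{-1}\Omega^{-1/2}$. A five-dimensional subspace of $\mathbb R^8$ meets every four-dimensional subspace nontrivially. Hence $l_+\ge\varsigma_4$ and $l_-\le\varsigma_5$.

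Choose $e=e_++e_-$ and $e'=e_+-e_-$. The correlation in Lemma A.2 is then zero for replicate 1. For replicate 2 it is

$$\frac{l_+^2-l_-^2}{l_+^2+l_-^2}\ge\tanh\log(\varsigma_4/\varsigma_5).$$

By (6), with a negligible $r_t$,

$$2(d_{1t}+d_{2t})\ge\pi^{-1}\tanh\log(\varsigma_4/\varsigma_5)-\epsilon r_t.\tag{7}$$

The diagonal entries of $D_2D_1^{-1}$ are $\exp(\epsilon\hat y_j)$, where $\hat y_j=u(\mathbf s_j,\hat X_{2j})-u(\mathbf s_j,\hat X_{1j})$. The variables $\sup_u|\hat y_j|$ are tight, and $\epsilon$ is bounded. For $\|\Omega-I\|\le1/2$,

$$\|\Omega^{1/2}D_2D_1^{-1}\Omega^{-1/2}-D_2D_1^{-1}\|\le C\|\Omega-I\|\,\|D_2D_1^{-1}-I\|.$$

The right side is at most $\epsilon$ times a negligible array. So the numbers $\epsilon^{-1}\log\varsigma_k$ equal the ordered $\hat y_j$, up to a negligible error. By (5) and equicontinuity, we may further replace $\hat y_j$ by $y_u(\mathbf s_j)$, where

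$$y_u(\mathbf s)=u(\mathbf s,X_2(\mathbf s))-u(\mathbf s,X_1(\mathbf s)).$$

For eight sites $B$, let $\phi_u(B)$ be the difference between the fourth and fifth largest values of $y_u$ on $B$, truncated at one. Since $\tanh(\epsilon x)\ge c\epsilon\min(1,x)$ for $x\ge0$, (7) yields

$$d_{1t}+d_{2t}\ge c\epsilon\{\phi_u(B_t)-r_t\},\tag{8}$$

with a new negligible array $r_t\in[0,1]$.

Two distinct random blocks converge jointly in law to $\mu^{\otimes16}$. Conditionally on the two fields, a second moment calculation gives

$$M^{-1}\sum_t\phi_u(B_t)\xrightarrow{P}\int\phi_u\,d\mu^{\otimes8}.$$

The convergence is uniform in $u$, because $\mathcal U$ is compact and $\phi_u$ is Lipschitz in $y_u$. The limit is positive when $y_u$ is not constant on $\operatorname{supp}\mu$: take four sites near each of two points at which $y_u$ differs. By compactness, its minimum over $\mathcal U$ is positive on $\mathcal D$.

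Averaging (8) and applying the Cauchy–Schwarz inequality, we obtain, for every candidate,

$$\sum_t(d_{1t}^2+d_{2t}^2)\ge m\epsilon^2V_m.\tag{9}$$

The variable $V_m\in[0,1]$ does not depend on $\zeta$. It converges in probability to a function $V$ of $(X_1,X_2)$, and $V>0$ on $\mathcal D$.

### A.4 From blocks to the likelihood

We use a standard argument for Hellinger processes (Jacod and Shiryaev, 2003, Chapters IV and V). The affinity of $\nu_i$ and $\nu_i'$ is at most $(1-d_{it}^2)^{1/2}\le\exp(-d_{it}^2/2)$. Moreover, $d_{it}$ is determined by the earlier blocks. Successive conditioning gives

$$\mathbb E\Big[(\mathcal L_\zeta/\mathcal L_0)^{1/2}\exp\Big(\frac12\sum_{i,t}d_{it}^2\Big)\Big]\le1.\tag{10}$$

For (a), take $n=2$ and put $Z=\mathcal L_\zeta/\mathcal L_0$. The laws are equivalent, so $\mathbb EZ=1$. By (9), (10) and the Cauchy–Schwarz inequality,

$$\mathbb EZ^{1/4}\le\{\mathbb E\exp(-m\epsilon^2V_m/2)\}^{1/2}\le1-c\min(1,m\epsilon^2)$$

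for large $m$, since $\mathbb EV_m\to\mathbb EV>0$. The elementary inequality $\frac34+\frac z4-z^{1/4}\le\frac34(1-\sqrt z)^2$ gives

$$1-\mathbb EZ^{1/4}\le\tfrac34H^2(P_0^{\otimes2},P_\zeta^{\otimes2})\le\tfrac32H^2(P_0,P_\zeta).$$

This proves (a).

For (b), apply Markov's inequality and a union bound to (10). With probability at least $1-\exp(-x)$, all $\zeta\in\mathcal Z$ satisfy

$$\sum_{i,t}d_{it}^2\le2(\log|\mathcal Z|+x)+\log(\mathcal L_0/\mathcal L_\zeta).$$

Now apply (9) to $\lfloor n/2\rfloor$ disjoint pairs of replicates. Since $\mathbb E|V_m-V|\to0$, the average of the resulting copies of $V_m$ differs by $o_P(1)$ from an average of independent copies of $V$. This average is bounded away from zero in probability if $V>0$ almost surely. It is also so if $\mathbb EV>0$ and $n\to\infty$. This proves the first display in (b).

Finally, a candidate within total variation distance $o(1/n)$ of $P_0$ has $\mathcal L_\zeta/\mathcal L_0\to1$ in probability. The maximiser has at least as large a likelihood. ∎

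## Appendix B. Proofs of Proposition 3 and Theorem 2

### B.1 Spectral bounds

Let $f$ be the probability density (3), and put $\mathbf e_\omega=(e^{\mathrm i\omega\cdot\mathbf s_j})_{j\le m}$. Then $\Sigma=\int\mathbf e_\omega\mathbf e_\omega^*f(\omega)\,d\omega$, so

$$\pi_m(\omega)=m^{-1}\,\mathbf e_\omega^*\Sigma^{-1}\mathbf e_\omega\,f(\omega)$$

is a probability density. We repeatedly use the bound $f(\omega-\xi)\le C\langle\xi\rangle^{2\eta+d}f(\omega)$. The second part of the next lemma is a form of the classical one-big-jump principle.

**Lemma B.1.** *(i) We have $\mathbf e_\omega\mathbf e_\omega^*\preceq C\Sigma/f(\omega)$. Hence $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le C$ and $\pi_m\le C/m$. In particular, $\int\phi\,\pi_m\to0$ for every bounded $\phi$ vanishing at infinity.*

*(ii) For every $r_0>\max(1,\eta)$, the convolution powers satisfy $f^{*k}\le Ck^{r_0}f$ for all $k\ge1$. Moreover, $f^{*k}(\omega)/f(\omega)\to k$ as $|\omega|\to\infty$.*

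*Proof.* (i) Take a smooth compactly supported function $\varphi(\mathbf s)=\int\hat\varphi(\xi)e^{\mathrm i\xi\cdot\mathbf s}d\xi$ equal to one on $\mathcal S$. Then $\mathbf e_\omega=\int\hat\varphi(\xi-\omega)\mathbf e_\xi\,d\xi$. For every vector $z$,

$$|z^*\mathbf e_\omega|^2\le z^*\Sigma z\int\frac{|\hat\varphi(\xi-\omega)|^2}{f(\xi)}\,d\xi\le\frac{C\,z^*\Sigma z}{f(\omega)}.$$

(ii) Put $\eta_*=\min(1,\eta)$ and fix a small $\delta>0$. The Matérn correlation is positive and integrable, and $1-\rho(\mathbf h)\ge c\min(1,|\mathbf h|^{2\eta_*})$. Thus $\|f^{*k}\|_\infty\le C\int\rho^k\le Ck^{-d/(2\eta_*)}$. When $|\omega|^{2\eta_*}\le k^{1+\delta}$, it follows that

$$f^{*k}(\omega)/f(\omega)\le Ck^{\eta/\eta_*+\delta(2\eta+d)/(2\eta_*)}\le Ck^{r_0}.$$

Suppose now that $|\omega|^{2\eta_*}>k^{1+\delta}$. For a constant $K\ge2$, put $b=|\omega|/K$, and let $f_b$ be the restriction of $f$ to the ball of radius $b$. Then

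$$f^{*k}(\omega)\le k\|f-f_b\|_\infty+f_b^{*k}(\omega),$$

and the first term is at most $C_Kkf(\omega)$. The second is at most

$$\|f\|_\infty\,\mathbb P\Big(\Big|\sum_{l<k}\xi_l1\{|\xi_l|\le b\}\Big|\ge|\omega|/2\Big),$$

where the $\xi_l$ are independent with density $f$.

For any $\eta'<\eta_*$, each coordinate of this centred sum has variance at most $v=Ck|\omega|^{2-2\eta'}$. By Bennett's (1962) inequality, it exceeds $x=|\omega|/(2\sqrt d)$ with probability at most

$$\{ev/(bx)\}^{x/b}\le(C_Kk|\omega|^{-2\eta'})^{K/(2\sqrt d)}.$$

Choose $\eta'>\eta_*/(1+\delta)$, so that $k|\omega|^{-2\eta'}$ is bounded by a negative power of $|\omega|$. For large $K$, the second term is then at most $Cf(\omega)$.

For the limit, write

$$f^{*(k+1)}(\omega)=\int_{|\xi|\le|\omega-\xi|}\{f(\xi)f^{*k}(\omega-\xi)+f^{*k}(\xi)f(\omega-\xi)\}\,d\xi.$$

On this region $f(\omega-\xi)/f(\omega)$ is bounded, and it tends to one for fixed $\xi$. Dominated convergence and induction complete the proof. ∎

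### B.2 Uniform bounds for nonlinear functions

Fix $r_0$ with $\max(1,\eta)<r_0<r-1/2$, and an integer $q>\eta+d$. Let $\mathcal H$ be the Hilbert space of real functions

$$a(\mathbf s,w)=\int\hat a(\xi,t)e^{\mathrm i(\xi\cdot\mathbf s+tw)}\,d\xi\,dt,\qquad \|a\|_{\mathcal H}^2=\int|\hat a|^2\langle\xi\rangle^{2q}\langle t\rangle^{2r}<\infty.$$

This norm controls the supremum norms of $a$ and $a'$, and $C_c^\infty$ is dense in $\mathcal H$. Write $a_j=a(\mathbf s_j,W(\mathbf s_j))$, and define the Gaussian divergence

$$\delta(a)=\mathbf a^\top\Sigma^{-1}\mathbf W-\sum_ja_j'.$$

Let $\partial_a=\sum_ja_j\,\partial/\partial W_j$. For smooth $a$ and $\Psi$ that grow at most polynomially together with their derivatives, Gaussian integration by parts and direct differentiation give

$$\mathbb E\{\Psi(\mathbf W)\delta(a)\}=\mathbb E\,\partial_a\Psi(\mathbf W),\qquad \partial_a\delta(a)=\mathbf a^\top\Sigma^{-1}\mathbf a+\sum_ja_j'^2+\delta(aa').\tag{11}$$

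In particular, $\mathbb E\delta(a)=0$ and $\mathbb E\delta(a)^2=\mathbb E(\mathbf a^\top\Sigma^{-1}\mathbf a+\sum_ja_j'^2)$.

**Lemma B.2.** *For every nonrandom matrix $\mathbf M\succeq0$,*

$$\mathbb E\sup_{\|a\|_{\mathcal H}\le1}\mathbf a^\top\mathbf M\mathbf a\le C\operatorname{tr}(\mathbf M\Sigma),\qquad \mathbb E\sup_{\|a\|_{\mathcal H}\le1}\delta(a)^2\le Cm.$$

*Proof.* Let $\mathbf v_{\xi,t}$ be the vector of values of $v_{\xi,t}(\mathbf s,w)=e^{\mathrm i(\xi\cdot\mathbf s+tw)}$. Expanding $\mathbb Ee^{\mathrm it(W_j-W_l)}=e^{-t^2(1-\Sigma_{jl})}$ in powers of $\Sigma_{jl}$ gives

$$\mathbb E\,\mathbf v_{\xi,t}\mathbf v_{\xi,t}^*=e^{-t^2}\Big\{\mathbf e_\xi\mathbf e_\xi^*+\sum_{k\ge1}\frac{t^{2k}}{k!}\int\mathbf e_\omega\mathbf e_\omega^*f^{*k}(\omega-\xi)\,d\omega\Big\}.$$

By Lemma B.1 and the moments of the Poisson law,

$$\mathbb E\,\mathbf v_{\xi,t}\mathbf v_{\xi,t}^*\preceq C\langle\xi\rangle^{2\eta+d}\langle t\rangle^{2r_0}\,\Sigma.\tag{12}$$

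The Cauchy–Schwarz inequality gives

$$\mathbf a^\top\mathbf M\mathbf a\le\|a\|_{\mathcal H}^2\int\mathbf v_{\xi,t}^*\mathbf M\mathbf v_{\xi,t}\,\langle\xi\rangle^{-2q}\langle t\rangle^{-2r}\,d\xi\,dt.$$

The first claim follows from (12) and the choice of $q$ and $r_0$. The second follows in the same way, because (11) gives $\mathbb E|\delta(v_{\xi,t})|^2=\mathbb E\,\mathbf v_{\xi,t}^*\Sigma^{-1}\mathbf v_{\xi,t}+mt^2$. ∎

### B.3 Proof of Proposition 3

Since $W$ is bounded on $\mathcal S$ almost surely, a smooth cutoff reduces the claim to $a\in\mathcal H$. We prove that

$$\mathcal R_m(a):=m^{-1}\mathbf a^\top\Sigma^{-1}\mathbf a-\overline{a'^2}\longrightarrow0\quad\text{in }L^1.\tag{13}$$

By Lemma B.2, the convergence in probability is then uniform on compact subsets of $\mathcal H$.

*Multiplication operators.* For a trigonometric polynomial $\psi$, put $\mathbf B_\psi=\Sigma^{-1/2}\operatorname{diag}\{\psi(\mathbf s_j)\}\Sigma^{1/2}$. Write $\mathbf B_\xi$ when $\psi=e^{\mathrm i\xi\cdot\mathbf s}$. We have

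$$\mathbf B_\xi\mathbf B_\xi^*=\Sigma^{-1/2}\Big\{\int\mathbf e_\omega\mathbf e_\omega^*f(\omega-\xi)\,d\omega\Big\}\Sigma^{-1/2}.$$

For fixed $\xi$, the norm $\|\mathbf B_\xi\|$ is therefore bounded in $m$. By Lemma B.1(i),

$$\|\mathbf B_\xi\|_F^2=m\int\frac{f(\omega-\xi)}{f(\omega)}\,\pi_m(\omega)\,d\omega=m+o(m).$$

Since $\mathbf B_\xi\mathbf B_{-\xi}=I$, it follows that

$$\|\mathbf B_\xi^*-\mathbf B_{-\xi}\|_F^2=\|\mathbf B_\xi\|_F^2+\|\mathbf B_{-\xi}\|_F^2-2m=o(m).\tag{14}$$

*The mean.* Fix $(\xi,t)$ and $(\xi',t')$. Let $\mathbf N$ have entries

$$\mathbb Ee^{\mathrm itW_j-\mathrm it'W_l}=e^{-(t^2+t'^2)/2+tt'\Sigma_{jl}},$$

and put $c_*=tt'e^{-(t-t')^2/2}$. Expanding the exponential and using Lemma B.1(ii), we get

$$\mathbf N=e^{-(t^2+t'^2)/2}\mathbf 1\mathbf 1^\top+\int\mathbf e_\omega\mathbf e_\omega^*\{c_*+\phi(\omega)\}f(\omega)\,d\omega,$$

where $\phi$ is bounded and vanishes at infinity. By Lemma B.1(i), the matrix $\Sigma^{-1/2}\mathbf N\Sigma^{-1/2}-c_*I$ has trace norm $o(m)$. With (14), this gives

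$$\mathbb E\,\mathbf v_{\xi',t'}^*\Sigma^{-1}\mathbf v_{\xi,t}=\operatorname{tr}(\mathbf B_\xi\Sigma^{-1/2}\mathbf N\Sigma^{-1/2}\mathbf B_{\xi'}^*)=c_*\sum_je^{\mathrm i(\xi-\xi')\cdot\mathbf s_j}+o(m).$$

The main term is exactly the expected inner product of the vectors of $w$-derivatives of $v_{\xi,t}$ and $v_{\xi',t'}$. Now integrate against $\hat a$ and its conjugate. Dominated convergence applies by (12), and gives $\mathbb E\mathcal R_m(a)\to0$.

*A lower bound.* Let $\psi$ be a real trigonometric polynomial, and put $z=\operatorname{diag}\{\psi(\mathbf s_j)\}\Sigma^{-1}\mathbf W$. Then

$$\mathbf a^\top\Sigma^{-1}\mathbf a\ge2z^\top\mathbf a-z^\top\Sigma z.$$

We have $z^\top\mathbf a=m\overline{\psi a'}+\delta(\psi a)$, and $\delta(\psi a)=O_P(\sqrt m)$ by Lemma B.2.

The variable $z^\top\Sigma z=|\mathbf B_\psi^\top\Sigma^{-1/2}\mathbf W|^2$ has variance $O(m)$, because $\|\mathbf B_\psi\|$ is bounded. By (14), its mean is

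$$\|\mathbf B_\psi\|_F^2=\operatorname{tr}\mathbf B_\psi^2+o(m)=m\overline{\psi^2}+o(m).$$

Therefore $\mathcal R_m(a)\ge-\overline{(a'-\psi)^2}-o_P(1)$.

The function $\mathbf s\mapsto a'(\mathbf s,W(\mathbf s))$ is continuous. For any $\varepsilon>0$, with probability at least $1-\varepsilon$ it is uniformly within $\varepsilon$ of a member of a fixed finite set of trigonometric polynomials. So the negative part of $\mathcal R_m(a)$ tends to zero in probability. It is bounded by $\|a'\|_\infty^2$, so it also tends to zero in $L^1$. Together with $\mathbb E\mathcal R_m(a)\to0$, this proves (13). ∎

### B.4 A stable central limit theorem

The following argument is in the spirit of Nourdin and Nualart (2010).

**Lemma B.3.** *For $a\in\mathcal H$, the variable $m^{-1/2}\delta(a)$ converges to a centred mixed normal limit with conditional variance $2\int a'(\mathbf s,W(\mathbf s))^2\,d\mu$. The convergence is stable with respect to the restriction of $W$ to $\operatorname{supp}\mu$, and holds jointly for finitely many $a$.*

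*Proof.* By linearity, density and Lemma B.2, it suffices to treat one $a\in C_c^\infty$. Put $F=m^{-1/2}\delta(a)$ and $v=2\overline{a'^2}$. For a continuous real function $\psi$ on $\mathcal S$ and $x\in[0,1]$, let

$$\Psi_x=\exp\{\mathrm i\,\overline{\psi W}+\mathrm ixF+(x^2-1)v/2\}.$$

The derivatives $\partial_a\overline{\psi W}$ and $\partial_av$ are bounded. By (11),

$$\frac d{dx}\mathbb E\Psi_x=\mathbb E\{\Psi_x(\mathrm iF+xv)\}=x\,\mathbb E\big[\Psi_x\{v-m^{-1}\partial_a\delta(a)\}\big]+O(m^{-1/2}).$$

The last expression in braces equals $-\mathcal R_m(a)-m^{-1}\delta(aa')$, which tends to zero in $L^1$. Hence $\mathbb E\Psi_1-\mathbb E\Psi_0\to0$.

Finally, $\overline{\psi W}\to\int\psi W\,d\mu$ and $v\to2\int a'^2\,d\mu$ almost surely. The variables $\exp(\mathrm i\int\psi W\,d\mu)$ span a dense subspace of the integrable functions of $W|_{\operatorname{supp}\mu}$. This proves the lemma. ∎

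### B.5 Proof of Theorem 2

*The range and the centring.* We use monotonicity in the range, as do Kaufman and Shaby (2013). Enlarge $[\kappa_1,\kappa_2]$ so that it contains the true value. Rescaling $\Sigma_\kappa$ changes (4) by a term free of $\vartheta$. We may therefore use spectral densities $f_\kappa$ of the form (3) with a common constant, chosen so that the true value gives $f$. Then $\Sigma_\kappa$ decreases with $\kappa$.

Let $\Pi_\kappa$ be the matrix of $Q_\kappa$. Both $\Pi_\kappa$ and $\Sigma^{-1}$ lie between $\Pi_{\kappa_1}$ and $\Sigma_{\kappa_2}^{-1}$. With $\mathbf M=\Sigma_{\kappa_2}^{-1}-\Pi_{\kappa_1}$, we get

$$|\mathbf x^\top(\Pi_\kappa-\Sigma^{-1})\mathbf y|^2\le(\mathbf x^\top\mathbf M\mathbf x)(\mathbf y^\top\mathbf M\mathbf y)\quad\text{for all }\kappa.\tag{15}$$

We have $\operatorname{tr}(\Pi_{\kappa_1}\Sigma_{\kappa_1})=m-1$ and $f_{\kappa_1}/f_{\kappa_2}-1\le C\langle\omega\rangle^{-2}$. Taking $\pi_m$ at $\kappa_2$,

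$$\operatorname{tr}(\mathbf M\Sigma)\le\operatorname{tr}(\mathbf M\Sigma_{\kappa_1})\le1+Cm\int\langle\omega\rangle^{-2}\pi_m=O(m^{1/3}).\tag{16}$$

For the last step, split the integral at $|\omega|=m^{1/d}$, and use $\pi_m\le C/m$ and $d\le3$.

*One replicate.* Condition on $(S,R)$, and put

$$a_\vartheta(\mathbf s,w)=\{h_\vartheta(\mathbf s,S+Rw)-S\}/R-w,\qquad\iota(\mathbf s,w)=w.$$

Multiply these functions by a smooth cutoff equal to one near $\mathcal S\times[-L,L]$. This changes nothing on the event $\sup|W|\le L$, whose probability tends to one as $L\to\infty$.

By (A3), the map $\vartheta\mapsto a_\vartheta\in\mathcal H$ is continuous, vanishes at $\vartheta_0$, and has a derivative $\dot a$ there. At the sites, $1+a_\vartheta'=\exp g_\vartheta(\mathbf s,X)$ and $\dot a'=\dot g(\mathbf s,X)$. With $\epsilon=|\vartheta-\vartheta_0|$, the family $\{a_\vartheta/\epsilon\}$ is relatively compact in $\mathcal H$.

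Write $a=a_\vartheta$. Lemma B.2, (13), (15) and (16) give, uniformly in $\vartheta$ and $\kappa$,

$$\begin{aligned}
\mathbf W^\top\Pi_\kappa\mathbf W&=m+\delta(\iota)+o_P(\sqrt m),\\
\mathbf a^\top\Pi_\kappa\mathbf W&=m\overline{a'}+\delta(a)+o_P(\sqrt m\,\epsilon),\\
\mathbf a^\top\Pi_\kappa\mathbf a&=m\overline{a'^2}+o_P(m\epsilon^2).
\end{aligned}\tag{17}$$

Here $\delta(\iota)=O_P(\sqrt m)$ and $\delta(a)=O_P(\sqrt m\,\epsilon)$. The contribution of this replicate to $\ell(\vartheta,\kappa)-\ell(\vartheta_0,\kappa)$ is

$$\sum_j\log(1+a_j')-\frac m2\log\Big(1+\frac{2\mathbf a^\top\Pi_\kappa\mathbf W+\mathbf a^\top\Pi_\kappa\mathbf a}{\mathbf W^\top\Pi_\kappa\mathbf W}\Big).\tag{18}$$

*Consistency.* By (17), expression (18) divided by $m$ converges, uniformly in probability, to

$$\int g_\vartheta(\mathbf s,X(\mathbf s))\,d\mu-\frac12\log\int\exp\{2g_\vartheta(\mathbf s,X(\mathbf s))\}\,d\mu.$$

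By Jensen's inequality this is nonpositive, and it vanishes only if $g_\vartheta(\mathbf s,X(\mathbf s))$ is constant on $\operatorname{supp}\mu$. On $\mathcal E_n$, the sum over replicates is thus a continuous function with its unique maximum at $\vartheta_0$. Hence $\hat\vartheta\to\vartheta_0$ in probability on $\mathcal E_n$.

*Local expansion.* On any shrinking neighbourhood of $\vartheta_0$, expand both logarithms in (18) to second order. By (17), the result is

$$-\{\delta(a)-\overline{a'}\,\delta(\iota)\}-m\{\overline{a'^2}-(\overline{a'})^2\}+o_P(\sqrt m\,\epsilon+m\epsilon^2).$$

Sum over replicates, and put $v=\sqrt m(\vartheta-\vartheta_0)$. Uniformly in $\kappa$,

$$\ell(\vartheta,\kappa)-\ell(\vartheta_0,\kappa)=v^\top\Delta_m-\tfrac12v^\top Jv+o_P(|v|+|v|^2),\tag{19}$$

where

$$\Delta_m=-m^{-1/2}\sum_i\{\delta_i(\dot a_i)-\overline{\dot a_i'}\,\delta_i(\iota)\}.$$

By Lemma B.3 and independence of the replicates, $\Delta_m$ converges stably to a conditionally $\mathcal N(0,J)$ vector. On $\mathcal E_n$, consistency and (19) first give $\sqrt m(\hat\vartheta-\vartheta_0)=O_P(1)$. They then give

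$$\sqrt m(\hat\vartheta-\vartheta_0)=J^{-1}\Delta_m+o_P(1).$$

Both statements in (a) follow.

*The exact likelihood.* Let $Q$ be $Q_\kappa$ at the true range, and let $k_\theta$ be the density of $R$. Put

$$\tau^{-2}=\mathbf 1^\top\Sigma^{-1}\mathbf 1\in[1,C],\qquad\hat S=\tau^2\mathbf 1^\top\Sigma^{-1}\mathbf x,\qquad\hat R^2=Q(\mathbf x)/m.$$

In the integral defining the density of $\mathrm{GM}(\Sigma,G_\theta)$, substitute $\hat R/\chi$ for the scale variable. The density becomes $c_mQ(\mathbf x)^{-m/2}\,\Upsilon_m(\theta,\hat S,\hat R)$, where $c_m$ is free of $\theta$ and $\mathbf x$, and

$$\Upsilon_m(\theta,y,z)=z\,\mathbb E_\theta\Big[k_\theta(z/\chi)\exp\Big\{-\frac{\chi^2(y-S)^2}{2z^2\tau^2}\Big\}\Big].$$

In this expectation, $\chi>0$ is independent of $S$, and $m\chi^2$ is chi-squared with $m-1$ degrees of freedom. Along any subsequence on which $\tau$ converges, bounded convergence shows that $\Upsilon_m$ converges locally uniformly to a positive continuous function.

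Now take $\mathbf x=h_\vartheta(\mathbf X)=S\mathbf 1+R(\mathbf W+\mathbf a)$. Lemma B.2 with $\mathbf M=\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}$, together with (17), gives uniformly in $\vartheta$

$$\hat S=S+R\tau^2\mathbf 1^\top\Sigma^{-1}\mathbf W+O_P(\epsilon),\qquad\hat R^2=R^2\,\overline{(1+a')^2}+o_P(1).$$

So, apart from a constant, the exact log-likelihood differs from $\ell$ at the true range by $O_P(1)$, uniformly on $\Theta$. This difference varies by $o_P(1)$ on shrinking neighbourhoods of $\vartheta_0$.

Consequently $\tilde\vartheta$ is consistent on $\mathcal E_n$, and the exact log-likelihood ratio satisfies (19) with an additional $o_P(1)$. Therefore $\sqrt m(\tilde\vartheta-\vartheta_0)=J^{-1}\Delta_m+o_P(1)$ on $\mathcal E_n$, which proves (b).

Under the conditions of (c), this expansion is local asymptotic mixed normality. The representation of $\sqrt m(\hat\vartheta-\vartheta_0)$ as $J^{-1}\Delta_m+o_P(1)$ is the condition for attaining the convolution bound. ∎

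## Appendix C. Proof of Proposition 1

### C.1 Models LM1, LM2, LSM1 and LSM2

Under $F_\theta$ we have $X=S_1-S_2+V$, with $S_l\sim\mathrm E(\lambda_l)$. The variable $V$ is standard normal for LM and standard Laplace for LSM. For LM1 and LSM1, omit $S_2$ and all terms involving $\lambda_2$.

*Smoothness.* For LM, the function $F_\theta(x)$ is jointly analytic, so (A1) and (A3) hold.

For LSM, splitting the convolution integral shows that $F_\theta$ agrees with a jointly analytic function on each closed half-line. The function $f_\theta-f_\theta''$ is the density of $S_1-S_2$. Hence $F_\theta$ is $C^2$, and is not analytic at zero.

It follows that $h_\theta(x)$ is jointly $C^2$ with locally Lipschitz second derivatives, and is analytic wherever $x\,h_\theta(x)\ne0$. This gives (A1). The difference quotients of $h_\theta''$ at $\theta_0$ are locally bounded and converge for $x\ne0$. Dominated convergence gives (A3) with $r=2$.

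*Growth.* We have

$$\partial_\theta g_\theta=-\{\partial_\theta\log f_\theta-(\log f_\theta)'\,\partial_\theta F_\theta/f_\theta\}\circ h_\theta.$$

Writing $\mathbb E_x$ for expectation given $X=x$,

$$\partial_{\lambda_l}\log f_\theta=\lambda_l^{-1}-\mathbb E_xS_l,\qquad\frac{|\partial_{\lambda_l}F_\theta|}{f_\theta}=\frac{\mathbb E_xS_l}{\lambda_l},\qquad|(\log f_\theta)'|\le1+\mathbb E_x|V|.$$

The following bounds are uniform on compact parameter sets. Since $f_\theta(x)\ge ce^{-Cx^2}$ and $\mathbb P(S_l>t\mid X=x)\le Ce^{-\lambda_lt}/f_\theta(x)$, each of the three quantities is $O(1+x^2)$. Both tails of $F_\theta$ lie between $ce^{-Cx^2}$ and $Ce^{-c|x|}$, so $|h_\theta(x)|\le C(1+x^2)$. Thus $\partial_\theta g_\theta$ grows at most polynomially. Condition (A2) holds whenever $S$ and $R$ have all moments.

*Identification.* Suppose that $u\in\mathcal U$ is constant on an open interval, which for LSM contains zero. We derive a contradiction. The cumulant generating function $K_\theta$ of $F_\theta$ satisfies

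$$K_\theta'(t)=\frac1{\lambda_1-t}-\frac1{\lambda_2+t}+K_V'(t),\qquad K_V'(t)=t\quad\text{or}\quad\frac1{1-t}-\frac1{1+t}.$$

If $u$ is a multiple of $g_\theta$, then $F_\theta(a+bx)=F_{\theta_0}(x)$ on the interval, for some $a$ and some $b>0$. For LSM, matching the non-analytic points forces $a=0$. In all cases the identity extends to $\mathbb R$ by analytic continuation. Hence $K_\theta'(t)=a+bK_{\theta_0}'(bt)$ as rational functions.

For LM, the behaviour at infinity gives $b=1$. For LSM1, the unique negative pole gives $b=1$. For LSM2, the poles at $\pm1$ force $b\in\{1,\lambda_1\}\cap\{1,\lambda_2\}=\{1\}$, at the true parameter values. The remaining poles then give $\theta=\theta_0$, a contradiction.

If $u=v^\top\dot g$, then $v^\top\partial_\theta F_\theta=-(a+bx)f_\theta$ at $\theta_0$, first on the interval and then on $\mathbb R$. Taking Laplace transforms gives

$$-\frac{v_1}{\lambda_1(\lambda_1-t)}+\frac{v_2}{\lambda_2(\lambda_2+t)}=a+bK_{\theta_0}'(t).$$

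In every case $K_{\theta_0}'$ has a pole, at infinity or at one of $\pm1$, that the left side lacks. So $b=0$, and then $v=0$, again a contradiction.

### C.2 Models SM3 and SM4

For SM4, $\mathbb P(|X|>x)=(1+\gamma x)^{-1/\gamma}$, which gives (2). Conditions (A1), (A2) with small $\alpha$, and (A3) with $r=2$ follow directly. No $u\in\mathcal U$ is constant on an interval.

For SM3, let the generalised Pareto margin have scale $\beta_1$ and shape $\beta_2$. Known margins give the same functions $h_\vartheta$ as fixing $\beta$. The transformation is jointly analytic, so (A1) and (A3) hold.

The tail series of the Student law gives $f_\nu\{F_\nu^{-1}(z)\}=z^{1+1/\nu}B(\nu,z^{2/\nu})$ for small $z$, where $B$ is analytic and positive. With $c_\nu=-\log B(\nu,0)$, we obtain

$$\log T_\vartheta'(y)=\begin{cases}-(1+1/\nu)\log y+\nu^{-1}\log\beta_1+c_\nu+o(1),&y\to0,\\ \{(\beta_2\nu)^{-1}-1\}\log(\beta_2y)-(\beta_2\nu)^{-1}\log\beta_1+c_\nu+o(1),&y\to\infty.\end{cases}$$

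The remainders and their gradients in $\vartheta$ vanish uniformly on compact parameter sets. Hence $|u(x)|\le C\log(2+|x|)$, and (A2) holds with small $\alpha$.

If $u$ is constant on an interval, it is constant on $\mathbb R$ by analyticity. The two slopes above, and the difference of the two intercepts, are then unchanged, or have zero derivative in the direction $v$. These three quantities successively determine $\nu$, $\beta_2$ and $\beta_1$, with a nonsingular triangular Jacobian. This is a contradiction.

### C.3 The two events

The range $X_1(\mathcal S)$ is almost surely a nondegenerate interval. For LSM, we work on the event that it contains zero in its interior, which has positive probability. By Sections C.1 and C.2, no $u\in\mathcal U$ is constant on this range. So $\mathcal E_1$ holds.

Consider a ball in $\mathcal S$ with rational centre and radius. Since $d\ge2$, it contains distinct points $\mathbf s,\mathbf s'$ with $W_2(\mathbf s)=W_2(\mathbf s')$. Conditionally on $W_2$, we have $W_1(\mathbf s)\ne W_1(\mathbf s')$ almost surely. Almost surely, then, every such ball contains a pair with both properties.

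Every $u\in\mathcal U$ is continuous, and is analytic outside a finite set. It is therefore strictly monotone on an open subinterval of $X_1(\mathcal S)$. Choose a rational ball that $X_1$ maps into this subinterval. At the corresponding pair of points, $u(X_2)-u(X_1)$ takes different values. So $\mathcal D$ holds. None of these arguments depends on $G$. ∎

## Appendix D. Remaining proofs

### D.1 Proof of Corollary 1

For a Matérn correlation at sites separated by $\delta\le1$, we have $\|\Sigma^{-1}\|\le C\delta^{-2\eta}$ (Wendland, 2005, Theorem 12.3). So $\|\Sigma^{-1}\|\le m^C$ for large $m$. The grid has $\log|\mathcal Z|=O(\log(nm))$. It remains to show that the grid point nearest to the truth is within total variation distance $o(1/n)$.

Let $\epsilon_0=(nm)^{-K}$. Changing the mixing law costs $O(\epsilon_0)$, since it is built from exponential and gamma laws. Changing the correlation costs $O(m^C\epsilon_0)$, since its entries are Lipschitz in $(\kappa,\eta)$.

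For the change of transformation, the log-likelihood ratio given $(S,R)$ is

$$\sum_jg_\vartheta(X_j)-\mathbf a^\top\Sigma^{-1}\mathbf W-\tfrac12\mathbf a^\top\Sigma^{-1}\mathbf a,\qquad a_j=\{h_\vartheta(X_j)-X_j\}/R.\tag{20}$$

Each of $|S|$, $R$ and $1/R$ has a finite moment of positive order. With probability $1-o(1/n)$, these variables and $|\mathbf W|$ are at most $(nm)^C$, with $C$ free of $K$. On this event, (A2) and $h_\vartheta(0)=O(\epsilon_0)$ make (20) uniformly $o(1/n)$ for large $K$. The total variation distance is the mean of $(1-Z)_+$, where $Z$ is the likelihood ratio, so it is also $o(1/n)$. ∎

### D.2 Proof of Proposition 2

Put $\varepsilon=\gamma/\gamma_0-1$, and assume $|\varepsilon|\le1/4$. Changing the mixing law costs $O(|\varepsilon|)$ in Hellinger distance.

For the change of transformation, the squared Hellinger distance is at most the mean Kullback–Leibler divergence given $R$. Put $a(w)=h_\gamma(Rw)/R-w$. By (20) and $\mathbb E\delta(a)=0$, this divergence is

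$$\mathbb E\Big[\tfrac12\mathbf a^\top\Sigma^{-1}\mathbf a+\sum_j\{a_j'-\log(1+a_j')\}\Big].$$

By (2), the sum contributes $O(m\varepsilon^2)$.

The function $a$ is odd. Let $c_k$, $k\ge1$, be its coefficients in the orthonormal Hermite basis. Then

$$\mathbb E(\mathbf a\mathbf a^\top\mid R)=\sum_kc_k^2\int\mathbf e_\omega\mathbf e_\omega^*f^{*k}(\omega)\,d\omega.$$

Lemma B.1(ii) with $r_0=2$ gives

$$\mathbb E(\mathbf a^\top\Sigma^{-1}\mathbf a\mid R)\le Cm\sum_kk^2c_k^2=Cm\,\mathbb E\{a'(W(\mathbf s_1))^2+a''(W(\mathbf s_1))^2\mid R\}.$$

Since $a'(w)=(1+\gamma_0R|w|)^\varepsilon-1$, the last expectation is at most $C\varepsilon^2(1+R)$. Also $\mathbb ER<\infty$ for $\gamma_0<1$. This proves the Hellinger bound. The rate statement follows from Le Cam's two-point argument. ∎

### D.3 Proof of Proposition 4

(a) Let $L$ be standard Laplace. After rescaling the second model, the two latent processes are $L/\lambda+RW$ and $L+(R/\lambda)W$. Since $RW(\mathbf s)$ is standard Laplace, they have the same margin. The same map therefore takes both to the uniform scale.

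The affinity of the copulas is thus at least that of the two mixing laws. The locations contribute the factor $2\sqrt\lambda/(1+\lambda)$, and the scales contribute $2\lambda/(1+\lambda^2)$.

(b) Write $X^*=E_1+Z$. For two sites with correlation $\rho$, the average of the two values of $X^*$ has moment generating function

$$(1-t)^{-1}\{1-(1/\lambda-1)t-(1+\rho)t^2/(2\lambda)\}^{-1}.$$

Setting $\rho=1$ gives $\{(1-t^2)(1-t/\lambda)\}^{-1}$. So $X^*$ has the latent margin of LSM1 with parameter $\lambda$.

If $\lambda<1$ and $\rho<1$, the generating function is finite at some $t>\lambda$. The marginal survival function is at least $e^{-\lambda x}/2$ for $x>0$. Markov's inequality then shows that the pair is AI.

If $\lambda>1$, then $\mathbb Ee^{Z(\mathbf s)}<\infty$. By dominated convergence, the tail dependence coefficient equals $\mathbb Ee^{\min\{Z(\mathbf s),Z(\mathbf s')\}}/\mathbb Ee^{Z(\mathbf s)}>0$. So the pair is AD.

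The data satisfy (1) with $\vartheta_0=\lambda$ and a mixing law that has all moments. By Appendix C, Theorem 1(b) applies.

Let $\zeta$ be the LSM1 candidate with parameter $\lambda$ and the true $\Sigma$. The Kullback–Leibler divergence from the law of $(E_1,\sqrt{2V/\lambda})$ to $G_\lambda$ is finite. Given these two variables, the additional shift $(1/\lambda-1)V$ contributes

$$\tfrac14\lambda(1/\lambda-1)^2\,V\,\mathbf 1^\top\Sigma^{-1}\mathbf 1,$$

whose mean is bounded by Lemma B.1(i). The divergence from $P_0$ to $P_\zeta$ is therefore bounded in $m$, so $\log^+(\mathcal L_0/\mathcal L_\zeta)=O_P(n)$. Theorem 1(b) gives

$$|\hat\lambda-\lambda|^2=O_P\{(\log|\mathcal Z|+n)/(nm)\}=o_P(1).\qquad∎$$
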